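# The Cost of Checking Tetrad Inequalities Jointly in Positive Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear causal model whose edge signs are known can be rejected when it cannot reproduce the observed signs of the tetrad differences. We study the cost of this test for acyclic models of size $n$ with nonnegative coefficients, $k$ measured variables and any number of latent variables. Assuming the Exponential Time Hypothesis, for every large $k$ there is a fixed list of tetrad inequalities whose joint satisfiability takes time $n^{\Omega(k^3/\log k)}$ to decide, even with a fixed margin. This is nearly optimal: with a fixed margin, every condition on the measured covariances of such models has a finite graphical criterion that can be checked in time $n^{O(k^3)}$. If convergent feedback is allowed, one tetrad inequality is already NP-hard.

## 1. Introduction

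The TETRAD II report of Spirtes, Glymour, Scheines and Sorensen (1990) uses known edge signs to discard models that vanishing tetrads cannot tell apart. Its Section A.1.5.3 conjectures a criterion for the sign of one tetrad difference, stated in terms of two treks and at most two further paths. This paper asks how far such criteria can be extended. It has three parts:

1. A lower bound for checking a list of tetrad inequalities jointly.
2. A nearly matching upper bound, with a margin, for acyclic models with nonnegative coefficients.
3. A hardness result for models with feedback.

Section 2 states the results, and the Technical Appendix proves them. None of them assumes the report's conjecture.

### 1.1 The Problem

A **positive model** is a directed graph $G$ with $k$ labelled measured vertices. Parallel edges are allowed. Its equations are

$$X_v=\sum_{e:\,u\to v}\lambda_eX_u+\varepsilon_v ,$$

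where $\lambda_e\ge0$ and the errors are uncorrelated, with variances $\omega_v\ge0$. Models are acyclic unless we say otherwise. We write $n$ for the number of vertices plus edges, and $\mathcal M(G)$ for the set of covariance matrices that the measured variables can have.

A **tetrad inequality** has the form $\sigma_{ab}\sigma_{cd}>\sigma_{ad}\sigma_{cb}$, for four distinct measured variables. By continuity, a list of these can be satisfied with nonnegative parameters exactly when it can be satisfied with strictly positive ones.

Vanishing tetrads can be handled one at a time, because almost every parameter value violates all the non-implied ones simultaneously (the report's Theorem 3). Inequalities have no such property. A model may allow each observed sign and yet forbid their combination. To use all the sign information, one must decide whether a single matrix in $\mathcal M(G)$ satisfies the whole list.

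### 1.2 Earlier Criteria and Bounds

Trek separation decides in polynomial time whether a minor of any size vanishes (Sullivant, Talaska and Draisma 2010). Draisma, Sullivant and Talaska (2013) expand the nonvanishing minors without cancellation, in cyclic graphs as well. The minimum vertex cuts among $k$ terminals of an acyclic graph can be stored in $O(k^2)$ vertices (He, Li and Wahlström 2021). These results do not determine which signs can occur together.

Lodhia et al. (2023) study Gaussian models with nonnegative coefficients. Boege (2021) and Dörfler et al. (2024) prove hardness results for Gaussian inference and identification in which the number of observed variables grows with the input. Here that number is fixed.

The closest bounds concern disjoint paths between $p$ pairs of terminals in an acyclic graph. That problem takes time $n^{O(p)}$ (Fortune, Hopcroft and Wyllie 1980), and lower bounds are due to Slivkins (2010), Amiri et al. (2016) and Chitnis (2021). If each terminal is made a measured variable, those bounds can give only an exponent linear in $k$.

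## 2. Results

We consider three questions. How much does the joint test cost? Does it have a graphical criterion? Can it be done efficiently when there is feedback?

A criterion will be a family of positive models, called **configurations**. We say that $G$ **contains** $H$ if some subgraph of $G$ is a subdivision of $H$ with the same measured vertices. In that case $\mathcal M(H)\subseteq\mathcal M(G)$. The **width** of an acyclic graph is the largest number of edges no two of which lie on a common directed path. Subdivision does not change it.

### 2.1 A Lower Bound

The Exponential Time Hypothesis (ETH) says that, for some $\beta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\beta m})$.

**Theorem I.** There are constants $\kappa>0$ and $k_0$ such that for each $k\ge k_0$ there are a list $L_k$ of tetrad inequalities and a positive definite matrix $S_k$ satisfying them, with the following properties. Call a positive acyclic model *compatible* if $S_k\in\mathcal M(G)$, and *refuted* if no matrix in $\mathcal M(G)$ satisfies all of $L_k$.

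(a) Assuming ETH, no algorithm distinguishes compatible from refuted models in time $O(n^{\kappa k^3/\log k})$.

(b) Suppose every compatible model contains a member of some family of configurations, and no refuted model does. Then some member has width at least $\kappa k^3$.

Part (b) is unconditional. Part (a) applies a fortiori when both edge signs are allowed.

The exponent is nearly cubic although there are only $k(k+1)/2$ covariances. The reason is that these can certify the presence of about $k^2$ separate latent causes. A correlation near 1 then forces all the causes of one variable to reach another. Thus about $k$ such correlations demand about $k^3$ paths.

### 2.2 A Nearly Matching Criterion

Say that $\Sigma'$ is **$\epsilon$-close** to $\Sigma$ if $|\sigma'_{ij}-\sigma_{ij}|\le\epsilon\sqrt{\sigma_{ii}\sigma_{jj}}$ for all $i,j$. Say that $\Sigma$ lies in a set $U$ **with margin $\epsilon$** if every covariance matrix $\epsilon$-close to it lies in $U$.

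**Theorem II.** Fix $k$ and $0<\epsilon\le1$, and let $G$ range over positive acyclic models.

(a) If $\Sigma\in\mathcal M(G)$, then $G$ contains a configuration $H$ such that some matrix in $\mathcal M(H)$ is $\epsilon$-close to $\Sigma$. This $H$ has size at most $B(k,\epsilon)=2^{\mathrm{poly}(k,1/\epsilon)}$ and width at most $k^2(k+1)/2$.

(b) For every set $U$ of $k\times k$ matrices there is a finite family of such configurations with two properties:

- If some matrix in $\mathcal M(G)$ lies in $U$ with margin $\epsilon$, then $G$ contains a member.
- If $\mathcal M(G)\cap U=\emptyset$, then $G$ contains no member.

Whether $G$ contains a member can be decided in time $O(n^{k^3+k^2+2})$, with a constant depending on $k$ and $\epsilon$.

The matrix $S_k$ satisfies $L_k$ with some margin, so Theorem II solves the problem posed in Theorem I. For that problem the optimal width is $\Theta(k^3)$. Under ETH the optimal exponent is $k^3$, up to a factor $O(\log k)$.

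### 2.3 Feedback

For a cyclic positive model, we require the coefficient matrix to have spectral radius below 1, so that trek sums converge.

**Theorem III.** For cyclic positive models with four measured variables, it is NP-hard to decide whether $\sigma_{13}\sigma_{24}>\sigma_{14}\sigma_{23}$ can hold. This remains so under the promise that, if it can hold, $\mathcal M(G)$ contains one fixed positive definite matrix satisfying it.

This is a short consequence of two known theorems. It shows that the algorithm of Theorem II needs acyclicity unless P = NP.

## 3. Work Remaining

The logarithmic gap is inherited from the constraint satisfaction bound that we use. We have not proved Theorem II without a margin or for mixed signs. The constants in both theorems are poor, so they describe growth rates and not practical running times.

## TECHNICAL APPENDIX

Write $P(u,v)$ for the sum, over directed paths from $u$ to $v$, of the product of their coefficients. Then $X_v=\sum_uP(u,v)\varepsilon_u$.

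### A.1 Proof of Theorem I

A binary constraint satisfaction problem (CSP) has variables with values in $\{1,\dots,D\}$, a constraint graph on the variables, and a set of allowed pairs for each edge. We use the following form of a theorem of Marx (2010).

**Theorem** (Karthik et al. 2024, Theorem 1.5). Assume ETH. There is $\alpha>0$ such that, for every sufficiently large fixed even $\nu$, no algorithm solves binary CSPs on 3-regular simple bipartite graphs with $\nu$ vertices in time $O(D^{\alpha\nu/\log\nu})$.

We translate such a CSP into paths, the paths into latent correlations, and the correlations into tetrad inequalities.

#### A.1.1 From Constraints to Paths

The selector below follows Slivkins (2010) and Amiri et al. (2016). The additional property we need is Lemma 1(b).

For each CSP variable $u$, make a **selector** consisting of two directed paths

$$t_0\to\dots\to t_{3D},\qquad b_1\to\dots\to b_{3D+1}.$$

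Add edges $t_i\to b_i$ for $1\le i\le3D$, and **jumps** $t_{3a-3}\to b_{3a+1}$ for $1\le a\le D$. The indices $3a-2,\,3a-1,\,3a$ form **block** $a$.

Number the constraints at each variable 1, 2, 3. Suppose constraint $C$ has number $i$ at its left variable $u$ and number $j$ at its right variable $v$. Add vertices $\mathrm{in}_C$ and $\mathrm{out}_C$, and these edges:

- $\mathrm{in}_C\to t^u_{3a-3+i}$ for every $a$;
- $b^u_{3a-3+i}\to t^v_{3a'-3+j}$ for every allowed pair $(a,a')$;
- $b^v_{3a'-3+j}\to\mathrm{out}_C$ for every $a'$.

This **routing graph** is acyclic. It has $5\nu/2$ **demands**, each a pair (start, end). They are $(t^u_0,b^u_{3D+1})$ for each variable and $(\mathrm{in}_C,\mathrm{out}_C)$ for each constraint. A **routing** is a family of vertex-disjoint paths, one for each demand. Two demands **interfere** if the start of one can reach the end of the other. In particular, two demands whose paths can meet interfere.

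**Lemma 1.** (a) A routing exists if and only if the CSP is satisfiable. (b) Each demand interferes with at most 24 others.

*Proof.* (a) Given a satisfying assignment, let each variable's path jump over the block of its value. Each constraint's path can then use its own edge $t_i\to b_i$ in each of its two free blocks.

Conversely, take a routing. A variable's path cannot leave its selector and return. So it has the form $t_0,\dots,t_i,b_j,\dots,b_{3D+1}$.

The path of $C=\{u,v\}$ crosses selector $u$ and then selector $v$. It passes between them on an edge made for $C$, because the constraint graph is simple. In either selector it enters at some $t_p$ and leaves at some $b_{p'}$. Indices never decrease inside a selector, so disjointness gives $i<p\le p'<j$.

Hence the variable's path uses a jump, and $p,p'$ lie in the block jumped over. Give each variable the value of that block. The edge between the selectors shows that $C$ is satisfied.

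(b) The ends reachable from a start belong to at most one left variable, its three right neighbours, and their nine constraints. These 13 candidates include the demand's own end. Symmetrically, at most 12 other starts reach a given end. ∎

#### A.1.2 From Paths to Correlations

Let $q^3\ge5\nu/2$. Colour the demands greedily with 25 colours, so that interfering demands have different colours.

For each colour, add latent vertices $s_{ij},x_i,y_j,z_l$ for $1\le i,j,l\le q$, and one latent vertex $h$. Add the edges

$$s_{ij}\to x_i,\qquad s_{ij}\to y_j,\qquad x_i\to h .$$

Give the demands of this colour distinct triples $(i,j,l)$. For a demand with triple $(i,j,l)$, add an edge from $s_{ij}$ to its start and an edge from its end to $z_l$. For each unused triple, add the edge $s_{ij}\to z_l$.

Demands of one colour do not interfere. Therefore:

(∗) If a demand has triple $(i,j,l)$, then every path from $s_{ij}$ to $z_l$ of its colour passes through its start and its end.

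Call $x_i,y_j,z_l,h$ the **core** variables. Within each colour, call $(x_i,y_j)$ and $(x_i,h)$ **weak pairs**, and $(h,z_l)$ **strong pairs**.

**Lemma 2.** (a) If a routing exists, some parameter value gives strong pairs correlation 1 and weak pairs correlation at least $1/q$. The resulting core covariance matrix depends only on $q$.

(b) Let $\eta,\delta>0$ satisfy $100q^3\delta\le\eta^4$. Suppose the core variances are positive, weak correlations exceed $\eta$, and strong correlations exceed $1-\delta$. Then each $s_{ij}$ is an ancestor of each $z_l$ of its colour, and a routing exists.

*Proof.* (a) Give each $s_{ij}$ variance 1, and all other errors variance 0. Set the coefficients of unused edges of the routing graph to 0, and all others to 1. In each colour,

$$x_i=\sum_js_{ij},\qquad y_j=\sum_is_{ij},\qquad z_l=h=\sum_{i,j}s_{ij}.$$

The weak correlations are $1/q$ and $1/\sqrt q$.

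(b) For a core variable $v$ and any vertex $u$, put

$$a_v(u)=\sqrt{\omega_u}\,P(u,v)\big/\sqrt{\operatorname{Var}X_v}.$$

Each $a_v$ is a nonnegative unit vector, and correlations are inner products of these vectors.

The only common ancestor of $x_i$ and $y_j$ is $s_{ij}$, so $a_{x_i}(s_{ij})>\eta$. The $x_i$ are uncorrelated, and $s_{ij}$ reaches $h$ only through $x_i$. Hence

$$a_h(s_{ij})=\operatorname{corr}(x_i,h)\,a_{x_i}(s_{ij})>\eta^2 .$$

Also $a_h$ vanishes on the vertices $s_{ij}$ of other colours, and $\|a_{z_l}-a_h\|_2^2<2\delta\le\eta^4/4$. So for any $s=s_{ij}$ and $z=z_l$,

$$a_z(s)>\eta^2/2\ \text{ if their colours agree},\qquad a_z(s)<\sqrt{2\delta}\ \text{ otherwise}.$$

The first inequality proves the claim about ancestors.

For each demand, independently choose a path from its $s$ to its $z$, with probability proportional to the product of the coefficients. By (∗), this gives a path for the demand.

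Consider two interfering demands, with endpoints $s,z$ and $s',z'$. If their paths meet, exchange the tails at the first common vertex, as in Lindström (1973). This is a weight-preserving injection into pairs of paths from $s$ to $z'$ and from $s'$ to $z$. The two colours differ, so the probability of meeting is at most

$$\frac{P(s,z')P(s',z)}{P(s,z)P(s',z')}=\frac{a_{z'}(s)\,a_z(s')}{a_z(s)\,a_{z'}(s')}<\frac{8\delta}{\eta^4}.$$

There are at most $12q^3$ interfering pairs, and $96q^3\delta/\eta^4<1$. Other pairs cannot meet inside the routing graph. So some choice gives a routing. ∎

#### A.1.3 From Correlations to Tetrad Inequalities

Tetrad inequalities contain no numerical constants. We must therefore make the graph itself enforce that $\delta$ is much smaller than $\eta$.

Extend the model as follows.

1. Add a latent chain $g_0\to g_1\to\dots\to g_{12}$ and a separate latent vertex $o$.
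2. Give each of these 14 vertices, and each core variable, two measured children. For a vertex $v$, call them the **row** $r_v$ and the **column** $c_v$.
3. Add the edges $o\to r_{g_0}$ and $o\to c_{g_{12}}$.
4. Add measured rows $r_0,r_1,r_2$ and columns $c_0,c_1,c_2$. A **cell** is a pair of a row and a column, and it is **free** if it involves one of these six. Give the two members of each free cell a new latent common parent, with no other edges.
5. Add two measured variables $r_*,c_*$ with one new latent common parent and no other edges.

This is the model $G$. It has $150q+86$ measured variables. The covariance $\sigma(r,c)$ of a free cell can be set to any positive number without affecting any other cell.

For each free cell, put into the list the inequality

$$\sigma(r,c)\,\sigma(r_*,c_*)>\sigma(r,c_*)\,\sigma(r_*,c).$$

The right side is zero, so this forces $\sigma(r,c)>0$. We may then define

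$$\theta_\tau(r,c)=\frac{\sigma(r,c_\tau)\,\sigma(r_\tau,c)}{\sigma(r_\tau,c_\tau)}\quad(\tau=0,1,2),\qquad N(v,v')=\frac{\sigma(r_v,c_{v'})}{\theta_0(r_v,c_{v'})}.$$

Thus $N$ is obtained from the cell covariances by positive rescaling of rows and columns. The rest of the list will enforce four conditions.

(i) $N(v,v')>1$ for every strong pair, in both orders.

(ii) $N(o,o)$ and $N(g_i,g_i)$ for $1\le i\le11$ exceed 1. The numbers $N(g_0,o)$, $N(o,g_{12})$ and $N(g_i,g_{i+1})$ for $0\le i\le11$ are below 1.

(iii) $N(v,v')>N(g_i,g_{i+1})$ for every weak pair, in both orders, and every $i$.

(iv) $N(g_0,g_{12})>N(v,v)$ for every core variable $v$.

Conditions (i) and (ii) become tetrad inequalities when denominators are cleared. Put them into the list.

Each of (iii) and (iv) says that $N$ is larger throughout a set $E$ of cells than throughout a set $F$, where no row or column meets both sets. Use $\tau=1$ for (iii) and $\tau=2$ for (iv), and add these tetrad inequalities:

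- $\sigma>\theta_\tau$ on $E$, and $\sigma<\theta_\tau$ on $F$;
- $\sigma(r,c_\tau)/\sigma(r,c_0)$ is larger for each row of $E$ than for each row of $F$;
- $\sigma(r_\tau,c)/\sigma(r_0,c)$ is larger for each column of $E$ than for each column of $F$.

For $e\in E$ and $f\in F$ they give

$$N(e)>\frac{\theta_\tau(e)}{\theta_0(e)}>\frac{\theta_\tau(f)}{\theta_0(f)}>N(f),$$

as required. This completes the list $L$, which depends only on $q$.

**Lemma 3.** (a) If a routing exists, then $\mathcal M(G)$ contains a positive definite matrix $S$ that satisfies $L$ and depends only on $q$.

(b) If $q\ge2^{19}$, every parameter value satisfying $L$ meets the hypotheses of Lemma 2(b) for some $\eta,\delta$.

*Proof.* (a) Start from Lemma 2(a). Give $o$ and each $g_i$ variance 1, with $\operatorname{corr}(g_i,g_{i+1})=1/(2q)$. For a small $\zeta>0$, give $v\to r_v$ and $v\to c_v$ the coefficient $\sqrt{(1+\zeta)/\operatorname{Var}X_v}$. Give the two edges of step 3 the coefficient $1-\zeta$.

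Set $\sigma(r_*,c_*)$ and all free cells to 1, so that $N(v,v')=\sigma(r_v,c_{v'})$. Conditions (i)–(iii) hold by inspection. Condition (iv) reads

$$(1+\zeta)(2q)^{-12}+(1-\zeta)^2>1+\zeta ,$$

which holds for small $\zeta$.

For each $\tau=1,2$, choose $\mu$ with $\max_FN<\mu<\min_EN$. Reset $\sigma(r_\tau,c_\tau)$ to $1/\mu$. For the rows $r$ and columns $c$ of $E$, raise $\sigma(r,c_\tau)$ and $\sigma(r_\tau,c)$ slightly above 1. All of $L$ now holds. Giving every measured variable error variance 1 makes the matrix positive definite.

(b) The treks from $r_{g_0}$ to $c_{g_{12}}$ run along the chain or through $o$. Multiplying out the coefficients gives

$$N(g_0,g_{12})=\frac{\prod_{i=0}^{11}N(g_i,g_{i+1})}{\prod_{i=1}^{11}N(g_i,g_i)}+\frac{N(g_0,o)\,N(o,g_{12})}{N(o,o)} .$$

Indeed, this identity holds for the cell covariances, and rescaling rows and columns preserves it.

Put $\gamma=\max_iN(g_i,g_{i+1})<1$. By (ii) and (iv), $N(v,v)<1+\gamma^{12}$ for every core variable $v$.

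Each core variable belongs to a weak or strong pair, and $N$ is positive on that pair in both orders. So its variance and the coefficients of its two indicators are positive. Consequently, for core variables,

$$\operatorname{corr}(v,v')^2=\frac{N(v,v')\,N(v',v)}{N(v,v)\,N(v',v')}.$$

By (i), strong correlations exceed $1/(1+\gamma^{12})\ge1-\gamma^{12}$. In particular $\gamma>0$. By (iii), weak correlations exceed $\gamma/2$.

The $x_i$ are uncorrelated, so $\sum_i\operatorname{corr}(x_i,h)^2\le1$. Hence $\gamma^2<4/q$. With $\eta=\gamma/2$ and $\delta=\gamma^{12}$,

$$100q^3\delta/\eta^4=1600\,q^3\gamma^8<409600/q<1 .\qquad∎$$

#### A.1.4 Completing the Proof

Given a large $k$, put $q=\lfloor(k-86)/150\rfloor$. Pad the model with isolated measured variables to reach $k$. Let $L_k=L$, and let $S_k$ be $S$ extended by an identity block. Let $\nu$ be the largest even integer with $5\nu/2\le q^3$, so that $\nu=\Theta(k^3)$.

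By Lemmas 1–3, a satisfiable CSP gives a compatible model and an unsatisfiable CSP gives a refuted one. For fixed $k$, the model has size $O(D^2)$ and can be built in time $O(D^3)$. An algorithm as in part (a) would therefore solve the CSP in time $O(D^3+D^{2\kappa k^3/\log k})$. For small $\kappa$ and large $k$, this contradicts the theorem of Karthik et al.

For part (b), build the model $G_0$ from an empty routing graph with no demands. Lemmas 2 and 3 still apply, so $G_0$ is compatible. It therefore contains a member $H$ of the family. Since $H$ contains itself, $H$ is not refuted.

So $L_k$ can be satisfied in $G_0$ using only the edges of a subdivision of $H$. The proof of Lemma 2(b) gives $P(s_{ij},z_l)>0$ within each colour. The subdivision must therefore use all $25q^3$ edges $s_{ij}\to z_l$. No two of these lie on a common path, so $H$ has width at least $25q^3$. ∎

### A.2 Proof of Theorem II

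Put $d=k(k+1)/2$.

#### A.2.1 Bounding the Width

The next lemma is a Carathéodory argument, like the usual bound on completely positive rank (Berman and Shaked-Monderer 2003).

**Lemma 4.** Every $\Sigma\in\mathcal M(G)$ arises from parameters with at most $d$ nonzero error variances, whose nonzero edges form a graph of width at most $kd$.

*Proof.* Choose parameters for $\Sigma$ with as few nonzero coordinates as possible.

The matrix $\Sigma$ is linear in the error variances and lies in a space of dimension $d$. If more than $d$ of them were positive, we could move along the kernel until one became zero.

So at most $kd$ path sums $P(s,i)$ affect $\Sigma$, namely those with $\omega_s>0$ and $i$ measured. Take a set of nonzero edges, no two on a common path of nonzero edges. These path sums are affine in the coefficients of that set. If it had more than $kd$ edges, we could again move along the kernel until one coefficient became zero. ∎

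It remains to bound the length of the graph. We first replace it by boundedly many paths, and then remove most of their junctions.

#### A.2.2 Sampling Paths

Take the parameters of Lemma 4. Let $A_v\in\mathbb R^d_{\ge0}$ be the vector of coefficients of $X_v$ on the standardized nonzero errors, so that $\sigma_{ij}=A_i\cdot A_j$. Discard the vertices with $A_v=0$, keeping the measured ones as isolated vertices of variance zero. For the others, put $u_v=A_v/\|A_v\|_1$.

Temporarily represent each nonzero error by its own vertex, with an edge into its variable and with $u$ equal to the corresponding unit vector. At every other vertex,

$$u_v=\sum_{e\text{ into }v}p_e\,u_{\mathrm{tail}(e)},\tag{1}$$

where $p$ is a probability distribution on the incoming edges.

Conversely, suppose other distributions $p'$ produce vectors $u'$ through (1). Undoing the normalization gives nonnegative parameters with $A'_v=\|A_v\|_1u'_v$.

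Start $m$ tokens at each remaining measured vertex. Process the vertices in reverse topological order. Each token at $v$ independently chooses an incoming edge according to $p$ and moves to its tail. It stops at an error vertex.

Let $n_v$ and $n_e$ count the tokens that visit $v$ and use $e$. At visited vertices put $\hat p_e=n_e/n_v$, and let $\hat u$ solve (1) for $\hat p$.

**Lemma 5.** Some outcome has $\|\hat u_i-u_i\|_2\le\sqrt{k/m}$ for every remaining measured vertex $i$.

*Proof.* Fix $i$. Let $\pi_v$ and $\hat\pi_v$ be the probabilities that a backward walk from $i$ visits $v$, under $p$ and $\hat p$ respectively. Induction in reverse topological order gives

$$\hat\pi_v\le n_v/m,\qquad \mathbb E\hat\pi_v=\pi_v .$$

Subtracting the two versions of (1) and iterating gives

$$\hat u_i-u_i=\sum_v\hat\pi_v\rho_v,\qquad \rho_v=\sum_{e\text{ into }v}(\hat p_e-p_e)\,u_{\mathrm{tail}(e)} ,$$

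where error vertices and unvisited vertices contribute nothing.

The choices made before $v$ is processed determine $\hat\pi_v$ and $n_v$. Given those choices, $\rho_v$ has mean zero and mean squared norm $V_v/n_v$, where

$$V_v=\sum_{e\text{ into }v}p_e\|u_{\mathrm{tail}(e)}\|_2^2-\|u_v\|_2^2 .$$

The terms are therefore orthogonal in expectation, and

$$\mathbb E\|\hat u_i-u_i\|_2^2\le\frac1m\sum_v\pi_vV_v=\frac{1-\|u_i\|_2^2}{m}\le\frac1m .$$

The equality holds because $\|u\|_2^2$ telescopes along the walk, which ends at a unit vector. Now sum over $i$. ∎

#### A.2.3 Removing Junctions

Fix such an outcome and put $W=km$. Run the tokens forward along their paths, processing vertices in topological order with the error vertices first.

Each token starts with the unit vector of its error. At a vertex $v$, the visiting tokens replace their vectors by their mean, which is $\hat u_v$. A token that has finished keeps its last vector. The **spread** of $v$ is the $\ell_\infty$-diameter of the vectors averaged there.

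Averaging processes of this kind are known to have bounded total movement (compare Chazelle 2011). Here is a direct argument. Let $\Phi$ be the sum of the $\ell_\infty$-distances over all pairs of tokens. Initially $\Phi\le W^2/2$. By convexity, averaging a set of tokens does not increase their total distance to any outside token. It makes the distances within the set zero. So $\Phi$ falls by at least the spread, and the spreads sum to at most $W^2/2$.

Let $R(\eta)$ count the vertices of spread greater than $\eta$. It follows that

$$\sum_{j\ge1}2^{-j}R(2^{-j})\le W^2 .$$

For any integer $J\ge1$, we can thus choose $\eta=2^{-j}$ with $J<j\le2J$ and $\eta R(\eta)\le W^2/J$. Write $R=R(\eta)$, so that $R\le4^JW^2$. Call these $R$ vertices **large**, and the other visited non-error vertices **small**.

At large vertices let $p'=\hat p$. At each small vertex, let $p'$ put all its weight on one incoming edge used by a token.

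**Lemma 6.** At every visited vertex, $\|u'_v-\hat u_v\|_\infty\le(R+1)W\eta\le2W^3/J$.

*Proof.* The large vertices divide the small ones into at most $R+1$ consecutive runs. Fix a run and a coordinate.

At the start of the run, sort the numbers held by the tokens and cut at every gap greater than $\eta$. This gives intervals of length at most $W\eta$, separated by more than $\eta$. A small vertex can average only tokens from a single interval. By induction, every token stays in its interval throughout the run.

From a vertex $v$ of the run, follow the retained edges backward to the first vertex $x$ before the run. Then $u'_v=u'_x$. A token on the edge leaving $x$ holds $\hat u_x$ at the start of the run, and consecutive vertices of this path share a token. So in our coordinate, $\hat u_x$ and $\hat u_v$ lie in the same interval.

Each run therefore increases the largest error by at most $W\eta$. A large vertex only averages earlier errors. This proves the first inequality. The second follows from $\eta R\le W^2/J$ and $\eta\le1/J$. ∎

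*Proof of Theorem II(a).* Take $m=\lceil36kd/\epsilon^2\rceil$ and $J=\lceil12dW^3/\epsilon\rceil$. Since $\|u_i\|_2\ge1/\sqrt d$, Lemmas 5 and 6 give

$$\|u'_i-u_i\|_2\le\frac{\epsilon}{3\sqrt d}\le\frac\epsilon3\|u_i\|_2 .$$

As $2\epsilon/3+\epsilon^2/9\le\epsilon$, the new covariance matrix $\Sigma'$ is $\epsilon$-close to $\Sigma$.

Keep only the edges with $p'_e>0$, and then only the ancestors of measured vertices. Large vertices have indegree at most $W$, and all others have indegree at most 1. Only measured vertices can have outdegree 0. Indegrees and outdegrees have the same sum, so at most $RW+k$ vertices have outdegree at least 2.

Mark those vertices, the large vertices, the measured vertices, and the at most $d$ vertices with a nonzero error. Remove the temporary error vertices. Every unmarked vertex now has one incoming edge, one outgoing edge and zero error. Suppress it, multiplying the two coefficients.

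The resulting configuration is contained in $G$ and produces $\Sigma'$. It has at most $RW+R+2k+d$ vertices, each of indegree at most $W$, so its size is $2^{\mathrm{poly}(k,1/\epsilon)}$. Apply Lemma 4 to it and delete the zero edges to obtain the width bound. ∎

#### A.2.4 Search

*Proof of Theorem II(b).* Take all configurations $H$ of size at most $B(k,\epsilon)$ and width at most $kd$ for which $\mathcal M(H)$ meets $U$. There are finitely many. The first property follows from part (a), and the second from $\mathcal M(H)\subseteq\mathcal M(G)$.

To test containment, we use a version of the pebbling method of Fortune, Hopcroft and Wyllie (1980). Sweep through $G$ in topological order. A state records two things:

- the set $I$ of vertices of $H$ already placed, which is closed under ancestors;
- for each edge of $H$ leaving $I$, the edge of $G$ on which its path leaves the swept part.

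At the next vertex $v$, let $F$ be the set of edges of $H$ whose recorded edges end at $v$. There are three possible moves.

1. If $F$ is empty, skip $v$.
2. If $|F|=1$, extend that path along an edge out of $v$.
3. Place at $v$ an unplaced vertex of $H$ whose incoming edges are exactly $F$. Start its outgoing paths on distinct edges out of $v$.

A measured vertex of $G$ must take move 3 with its counterpart in $H$, and that counterpart may be placed nowhere else. The sequences of moves that place all of $H$ correspond exactly to subdivisions of $H$ in $G$.

No two edges leaving $I$ lie on a common path, so there are at most $kd$ of them. Each step thus has $O(n^{kd})$ states, each with $O(n^{kd})$ moves. With bookkeeping, the total time is $O(n^{2kd+2})=O(n^{k^3+k^2+2})$. ∎

### A.3 Proof of Theorem III

Given a directed graph and distinct vertices $a_1,a_2,b_1,b_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ (Fortune, Hopcroft and Wyllie 1980).

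Make every vertex of such a graph latent. Add measured vertices $1,2,3,4$ and edges $1\to a_1$, $2\to a_2$, $b_1\to3$, $b_2\to4$. With $P$ now summing over walks,

$$\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}=\omega_1\omega_2\,[P(1,3)P(2,4)-P(1,4)P(2,3)] .$$

Suppose the disjoint paths exist. Give their edges and the four new edges coefficient 1, and give the measured errors variance 1. Set all other parameters to 0. Then $\sigma_{11}=\sigma_{22}=\sigma_{13}=\sigma_{24}=1$ and $\sigma_{33}=\sigma_{44}=2$, and the remaining covariances vanish. This fixed matrix is positive definite and satisfies the inequality.

Suppose they do not exist. Fomin's identity (2001) expresses the bracket as $Z_{34}-Z_{43}$. Here $Z_{ij}$ is the total weight of pairs of walks, from 1 to $i$ and from 2 to $j$, in which the second walk avoids the loop erasure of the first. Erasing loops in a pair counted by $Z_{34}$ would give the disjoint paths. So $Z_{34}=0$, and the bracket is at most zero for every parameter value. ∎
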